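# Sharp Regret Bounds for Batched Algorithm Selection with Changing Reward Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

TAILOR (Zhang et al., 2023) uses Thompson sampling to choose among $M$ active learning algorithms over $T$ rounds with $B$ queries per round. Its Bayesian regret is known to be $O(B\sqrt{MT\log(MT)})$. With $\tau=\min\{M,T\}$ and $\ell=\log(eM/\tau)$, we improve this to
$$O\Big(B+\tau\min\{B,\sqrt{MB\ell}\}+\sqrt{MBT\log M}\Big).$$
The bound allows reward weights that depend on past labels. We then show that a round-robin warm start replaces the middle term by $(M\ell)^{1/3}(B\tau)^{2/3}$. When there are at least $M^a$ classes and $BT\ge M^{1+a}$ for a fixed $a>0$, both rates are exact up to constants. The first is the worst-case regret of TAILOR, and the second is the minimax regret of the problem. The factor $\sqrt{\log M}$ is caused by adaptive weights and disappears when the weights are fixed in advance.

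## 1 Introduction

No single active learning algorithm is best on every dataset. Zhang et al. (2023) therefore treat $M$ candidate algorithms as the arms of a bandit. Pulling an arm returns the label vector of the example it selects, and the reward is a weighted sum of the $K$ entries of that vector. The weights change between rounds. For instance, their class diversity reward favors the classes with the fewest labels so far. Their meta algorithm, TAILOR, has Bayesian regret $O(B\sqrt{MT(\log T+\log M)})$.

That guarantee is linear in the batch size, so it shows no benefit from the additional labels in a larger batch. It is also trivial when $T\le M$, which is the typical case in their experiments. In this paper we determine the worst-case dependence on $M$, $B$ and $T$, both for TAILOR and for the best possible algorithm.

As an illustration, take $K=T=M$ and $B=M^2$. The earlier guarantee is then no better than the trivial bound $BT=M^3$, and neither is any bound with an additive term $MB$. We show that the worst-case regret of TAILOR is $\Theta(M^{5/2})$, while the minimax regret is $\Theta(M^{7/3})$.

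We prove the following results.

- **A sharp bound for TAILOR** (Theorem 5.2). On long horizons it gains a factor $\sqrt B$ and removes $\log T$. It can be nontrivial even when $T\le M$.
- **An optimal algorithm** (Theorem 5.3). A warm start improves on TAILOR, in some regimes by a polynomial factor. A prior-free version attains the same rate on every instance.
- **Matching lower bounds** (Theorem 5.4). Under mild size conditions, every term in both rates is necessary, including the logarithms.
- **A gain from the number of classes** (Theorem 5.5). For the uniform priors of TAILOR, we obtain a further factor $K^{-1/2}$ in the multi-label case and $K^{-1}$ in the multi-class case, up to a logarithm in the batch terms.

## 2 Related Work

**Bayesian Regret of Thompson Sampling.** Russo and Van Roy (2014) bound Bayesian regret through confidence bounds, and Zhang et al. (2023) follow that method. For a fixed objective and $B=1$, Bubeck and Liu (2013) obtain $O(\sqrt{MT})$ by using the MOSS widths of Audibert and Bubeck (2009). Our upper bounds use both ideas.

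**Batched Bandits with a Fixed Objective.** Desautels et al. (2014) use an initial exploration phase and confidence widths that count pending queries. Kandasamy et al. (2018) study parallel Thompson sampling with such an initial phase. The algorithms in Section 4.2 borrow these devices.

Additive batch costs are also known for Thompson sampling. Takeno and Iwazaki (2026) prove one for Gaussian process bandits. In our notation, Barnea et al. (2026, Theorem C.4) obtain total regret $\widetilde O(\sqrt{MBT}+MB)$ when $B$ agents share one posterior sample. With a fixed objective, elimination pays only an additive $\widetilde O(B)$ for a delay of $B$ (Lancewicki et al., 2021). Our lower bounds show that changing weights can cost polynomially more.

**Changing Contexts.** A label vector reveals the reward under every weight vector, so the problem is a contextual bandit with cross-learning (Balseiro et al., 2019). For batched linear contextual bandits in dimension $d$, Han et al. (2020) and Chan et al. (2021) obtain an additive cost $\widetilde O(dB)$. The linear embedding of our problem has $d=MK$. Han et al. also prove a lower bound $\Omega(B\sqrt{\min\{d,T\}})$ in their Euclidean model, by presenting new directions in successive batches. We adapt that idea, as well as the separate treatment of doubling rounds by Chan et al. Our exponent $2/3$ comes from the same trade-off as in learning with paid observations (Seldin et al., 2014).

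**Logarithmic Factors in Lower Bounds.** Li et al. (2019) show that logarithmic factors are necessary in linear contextual bandits. For adversarial losses, Bacchiocchi et al. (2026) obtain one from an adaptive adversary that withdraws a bonus from frequently played arms. Our masking of arms is similar in spirit, but here the labels are stationary and only the publicly announced weights adapt.

## 3 Problem Statement

### 3.1 Notation

There are $M\ge2$ arms, $K$ classes, $T$ rounds and $B$ pulls per round. Throughout,
$$n=BT,\qquad \tau=\min\{M,T\},\qquad \ell=\log(eM/\tau).$$
Arm $i$ is pulled $N_{t,i}$ times before round $t$ and $n_{t,i}$ times during round $t$. The history $H_t$ consists of all pulls and labels before round $t$. The letter $C$ denotes a universal constant that may change between lines, and $\log_+x=\max\{\log x,0\}$.

### 3.2 Bandit Setting

We use the model of Zhang et al. (2023, Section 4.2). For each $\theta$ in a set $\Omega\subseteq[0,1]^K$, let $\mathbb P_\theta$ be a distribution on $\{0,1\}^K$ with mean $\theta$. An instance is a tuple $\Theta=(\theta^1,\dots,\theta^M)\in\Omega^M$. Round $t$ has three steps.

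1. Nature announces $v^t\in[-1/K,1/K]^K$.
2. The learner picks arms $\alpha^{t,1},\dots,\alpha^{t,B}$.
3. The learner receives one label vector for each pull.

**Assumption 3.1.** Given $\Theta$, the vectors $Y_{i,r}\sim\mathbb P_{\theta^i}$, for $i\in[M]$ and $r\ge1$, are independent. The $r$-th pull of arm $i$ returns $Y_{i,r}$.

**Assumption 3.2.** The weight $v^t$ is a function of $H_t$.

We call such weights *adaptive*. They are *oblivious* if the sequence $v^1,\dots,v^T$ is fixed in advance. The class diversity reward is adaptive. To treat both cases together, put
$$\Lambda=\log M\ \text{ for adaptive weights},\qquad \Lambda=1\ \text{ for oblivious weights}.$$
The mean reward of arm $i$ is $\mu_{t,i}=\langle v^t,\theta^i\rangle$. Any two mean rewards in a round differ by at most $1$.

## 4 Thompson Algorithm Selection with a Warm Start

### 4.1 TAILOR

For each $j\in[B]$, TAILOR independently draws $\widehat\Theta$ from the posterior given $H_t$. It then picks $\alpha^{t,j}$ to maximize $\langle v^t,\widehat\theta^i\rangle$ over $i$. We break ties uniformly at random. As in the original analysis, the posterior is the exact one for the prior in use.

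### 4.2 Warm Start

TAILOR ignores an arm that is clearly poor under the current weights. If a later weight makes that arm competitive, a whole batch must be allocated with little information about it. To limit this loss, set
$$N_0=\big\lfloor (B\tau/M)^{2/3}\ell^{1/3}\big\rfloor,\qquad t_0=\lceil MN_0/B\rceil .$$

**Algorithm TAILOR-W.** Pull the arms in cyclic order during the first $t_0$ rounds. Run TAILOR in the remaining rounds, using all the data.

The prior-free version needs confidence widths. Define the *level* of a count $r\ge0$ by $k(r)=\lfloor\log_2(r+1)\rfloor$, and put
$$h=n/M,\qquad w_k=2^{1-k/2}\sqrt{\Lambda+\log_+(h/2^k)} .$$
The sequence $w_k$ is decreasing. Let $\bar Y_{i,r}$ be the average of $Y_{i,1},\dots,Y_{i,r}$, with $\bar Y_{i,0}=0$, and let $\bar\mu_{t,i}=\langle v^t,\bar Y_{i,N_{t,i}}\rangle$.

**Algorithm UCB-W.** Use the same first $t_0$ rounds. In each later round, fill the batch one slot at a time with an arm maximizing
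$$\bar\mu_{t,i}+u(N_{t,i}+q_i),\qquad u(r)=w_{\max\{k(r)-1,\,0\}},$$
where $q_i$ is the number of slots of this round already given to arm $i$.

## 5 Analysis

The *expected regret* of an algorithm $\pi$ is
$$R(\pi,\Theta)=\mathbb E\Big[\sum_{t=1}^T\sum_{j=1}^B\big(\max_i\mu_{t,i}-\mu_{t,\alpha^{t,j}}\big)\,\Big|\,\Theta\Big].$$
Its *Bayesian regret* is $BR(\pi)=\mathbb E\,R(\pi,\Theta)$. Unless stated otherwise, $\theta^1,\dots,\theta^M$ are drawn independently from a common prior, as in the original theorem. An *environment* consists of a label family, such a prior, and a weight rule.

We first recall the bound to be improved.

**Proposition 5.1 (Zhang et al., 2023, Theorem 5.2).** $BR(\mathrm{TAILOR})=O\big(B\sqrt{MT(\log T+\log M)}\big)$.

Our first result concerns the same algorithm.

**Theorem 5.2 (Proof in Appendix A).** *For all $M,K,B,T$ and every environment,*
$$BR(\mathrm{TAILOR})\le C\,\Psi,\qquad \Psi:=B+\tau\min\{B,\sqrt{MB\ell}\}+\sqrt{MBT\Lambda}.$$
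*For an arbitrary joint prior on $\Theta$, the regret is at most $C(B\tau+\sqrt{MBT\Lambda})$.*

Since $\tau\le\sqrt{MT}$, this implies Proposition 5.1. For $T\ge MB$ it is smaller by a factor of order at least $\sqrt{B(1+\log T/\log M)}$.

**Theorem 5.3 (Proof in Appendix A).** *Let*
$$\Psi_\star:=B+(M\ell)^{1/3}(B\tau)^{2/3}+\sqrt{MBT\Lambda}.$$
*For all $M,K,B,T$, every label family and every weight rule:*

*(i) $BR(\text{TAILOR-W})\le C\Psi_\star$ for every joint prior;*

*(ii) $R(\text{UCB-W},\Theta)\le C\Psi_\star$ for every instance $\Theta$.*

Two features separate these proofs from that of Proposition 5.1. First, we control the $\ell_1$ error of the empirical label vector, which covers all weights at once at no cost in $K$. Second, we isolate the rounds in which an arm's count more than doubles. An arm has at most one such round per level, and we charge that round the arm's current estimation error instead of a constant.

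The next theorem shows that neither rate can be improved.

**Theorem 5.4 (Proof in Appendix B).** *For each $a\in(0,1]$ there is $c_a>0$ such that the following holds, with $\Lambda=\log M$, whenever $K\ge M^a$ and $BT\ge M^{1+a}$.*

*(i) There is an environment in which every algorithm $\pi$ has $BR(\pi)\ge c_a\Psi_\star$.*

*(ii) There is an environment in which $BR(\mathrm{TAILOR})\ge c_a\Psi$.*

In this range, $\Psi_\star$ is therefore both the Bayesian and the frequentist minimax rate, and $\Psi$ is the worst-case rate of TAILOR. The condition on $K$ is natural in the application: the candidate sets of Zhang et al. have a bounded number of algorithms per class, so $M=O(K)$.

The uniform priors that TAILOR uses by default admit a smaller bound when $K$ is large.

**Theorem 5.5 (Proof in Appendix C).** *Let the prior be uniform. Put $\sigma=K^{-1/2}$ for multi-label data with independent Bernoulli coordinates, and $\sigma=K^{-1}$ for multi-class data. For adaptive weights,*
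$$BR(\mathrm{TAILOR})\le C\sigma\sqrt{\log M}\,\Big(B+\tau\min\{B,\sqrt{MB\ell}\}+\sqrt{MBT}\Big).$$

### 5.1 Future Work

The lower bounds use constructed priors and weights, with correlated multi-label data. They do not establish sharpness for the uniform prior, for multi-class data, or for the class diversity weights in particular. We also leave open the exact minimax rate outside the range of Theorem 5.4.

## 6 Choosing the Number of Candidate Algorithms

Suppose $T\le M$ and ignore logarithms. The bound on regret per query is $1/T+\min\{1,\sqrt{M/B}\}$ for TAILOR, and $1/T+(M/BT)^{1/3}$ for TAILOR-W when $M\le BT$. In the worst case, the number of candidates that TAILOR can handle is thus limited by the size of one batch. With the warm start it is limited only by the total labeling budget.

## Appendix A. Proof of Theorems 5.2 and 5.3

We use Hoeffding's (1963) maximal inequality. If $S_r$ is the $r$-th partial sum of independent centered variables, each supported on an interval of length $L$, then
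$$\mathbb P\Big(\max_{r\le s}|S_r|\ge x\Big)\le2\exp\big(-2x^2/(sL^2)\big).\tag{1}$$

### A.1 Estimation Errors

For each arm $i$ and level $k$, define
$$D_{i,k}=\max_{r:\,k(r)=k}\frac1K\|\bar Y_{i,r}-\theta^i\|_1\le1 .$$
Write $D_t(i)$ and $w_t(i)$ for $D_{i,k}$ and $w_k$ at the current level $k=k(N_{t,i})$. However the weight is chosen,
$$|\bar\mu_{t,i}-\mu_{t,i}|\le D_t(i).\tag{2}$$

**Lemma A.1.** *For all $x\ge0$,*
$$\mathbb E[(D_{i,k}-x)_+\mid\Theta]\le\phi_k(x):=4\cdot2^{-k/2}e^{-2^kx^2/4}.$$

*Proof.* Condition on $\Theta$. Let $W_c$ be the largest absolute error in coordinate $c$ over the counts of level $k$. For $k\ge1$, these counts lie in $[2^{k-1},2^{k+1}]$. Hence (1) gives $\mathbb P(W_c\ge y)\le2e^{-2^ky^2/4}$. The same bound holds for $k=0$, because $W_c\le1$.

Integrating over $y\ge x$ gives $\mathbb E(W_c-x)_+\le2\sqrt\pi\,2^{-k/2}e^{-2^kx^2/4}$. The lemma follows from $D_{i,k}\le K^{-1}\sum_cW_c$ and the convexity of $(\cdot-x)_+$. ∎

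Let $i_t^\star$ be an optimal arm in round $t$, with ties broken uniformly by independent randomness. Put $\Gamma_i=\sum_{k\ge0}(D_{i,k}-w_k)_+$. By the definition of $w_k$,
$$\phi_k(w_k)=4e^{-\Lambda}2^{-k/2}\min\{1,2^k/h\}.\tag{3}$$
Summing two geometric series gives $\mathbb E[\Gamma_i\mid\Theta]\le Ce^{-\Lambda}h^{-1/2}$. Consequently,
$$\mathbb E\,\Gamma_{i_t^\star}\le Ch^{-1/2}.\tag{4}$$
For adaptive weights, (4) follows from $\Gamma_{i_t^\star}\le\sum_i\Gamma_i$ and $e^{-\Lambda}=1/M$. For oblivious weights, it holds because $i_t^\star$ is independent of the labels given $\Theta$.

We will repeatedly use the identity $nh^{-1/2}=M\sqrt h=\sqrt{Mn}$.

### A.2 Steady Pulls

Call a pull of arm $i$ in round $t$ *steady* if $n_{t,i}\le N_{t,i}+1$.

**Lemma A.2.** *For every algorithm,*
$$\mathbb E\sum_{(t,j)\text{ steady}}\big(D_t(\alpha^{t,j})+w_t(\alpha^{t,j})\big)\le C\sqrt{Mn\Lambda}.$$

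*Proof.* Suppose an arm starts a round at level $k$ and its pulls in that round are steady. It then ends the round with fewer than $2^{k+2}$ pulls in total. So each arm has at most $2^{k+2}$ steady pulls at level $k$.

The levels with $2^k\ge h$ have $w_k\le2\sqrt{\Lambda/h}$. The sum of the widths is therefore at most
$$2n\sqrt{\Lambda/h}+8M\sum_{k:\,2^k<h}2^{k/2}\sqrt{\Lambda+\log(h/2^k)}\le C\sqrt{Mn\Lambda}.\tag{5}$$

The sum of the errors is at most $nh^{-1/2}+\sum_{i,k}2^{k+2}(D_{i,k}-h^{-1/2})_+$. By Lemma A.1, its expectation is at most
$$nh^{-1/2}+16M\sum_{k\ge0}2^{k/2}e^{-2^k/(4h)}\le C\sqrt{Mn}.\qquad∎$$

### A.3 Jumps

Say that arm $i$ *jumps* in round $t$ if $n_{t,i}\ge N_{t,i}+1$. This condition overlaps with steadiness when equality holds. A jump at least doubles $N_{t,i}+1$, so an arm jumps at most once from each level.

Let $X_t$ be the largest $D_t(i)$ among the arms that jump in round $t$, or $0$ if none does. For an initial phase of $t_0\ge0$ rounds, define
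$$\Phi(x)=Tx+\sum_{i=1}^M\mathbb E\sum_{k\ge k(N_{t_0+1,i})}\phi_k(x),\qquad \Phi_\star=\inf_{x\ge0}\Phi(x).$$

**Lemma A.3.** *Suppose the counts $N_{t_0+1,i}$ are independent of $\Theta$ and the array $(Y_{i,r})$.*

*(a) $\mathbb E\sum_{t>t_0}X_t\le\min\{\Phi_\star,C\tau\}$.*

*(b) If all these counts are at least $N_0\ge0$, then $\Phi_\star\le C\tau\sqrt{\ell/(N_0+1)}$.*

*(c) If each count has law $\mathrm{Bin}(B,1/M)$ and $B\ge16M\ell$, then $\Phi_\star\le C\tau\sqrt{M\ell/B}$.*

*Proof.* (a) For every $x\ge0$,
$$X_t\le x+\sum_i\mathbf 1\{i\text{ jumps in round }t\}(D_t(i)-x)_+ .$$
Sum over $t>t_0$. Each pair $(i,k)$ appears at most once, and only when $k\ge k(N_{t_0+1,i})$. Independence and Lemma A.1 give the bound $\Phi(x)$. The bound $C\tau$ follows from $X_t\le1$ and $\Phi(0)\le CM$.

For the other two parts, the inequality $2^{k(N)}>(N+1)/2$ gives
$$\sum_{k\ge k(N)}\phi_k(x)\le C(N+1)^{-1/2}e^{-(N+1)x^2/8}.\tag{6}$$
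Both choices of $x$ below vanish when $T\ge M$, so they satisfy $Tx=\tau x$.

(b) Take $x^2=8\log(M/\tau)/(N_0+1)$. Then $\Phi(x)\le\tau x+C\tau(N_0+1)^{-1/2}$.

(c) Let $N\sim\mathrm{Bin}(B,1/M)$ and $x\le1$. Then
$$\mathbb E\frac1{N+1}\le\frac MB,\qquad \mathbb Ee^{-Nx^2/4}=\Big(1-\frac{1-e^{-x^2/4}}M\Big)^B\le e^{-Bx^2/(8M)}.$$
By Cauchy–Schwarz, the right side of (6) has mean at most $C\sqrt{M/B}\,e^{-Bx^2/(16M)}$. Take $x^2=16(M/B)\log(M/\tau)$, which is at most $1$. Then $\Phi(x)\le\tau x+C\tau\sqrt{M/B}$. ∎

### A.4 Regret Decomposition

**Lemma A.4.** *Suppose all rounds after $t_0$ use the rule of TAILOR, with any joint prior, or the index rule of UCB-W, with any fixed $\Theta$. The expected regret in those rounds is at most*
$$C\sqrt{Mn\Lambda}+2B\,\mathbb E\sum_{t>t_0}X_t .$$

*Proof.* Fix a slot $(t,j)$ with $t>t_0$, and write $\alpha=\alpha^{t,j}$ and $i^\star=i_t^\star$. The definitions give
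$$D_t(i^\star)\le X_t+\Gamma_{i^\star}+w_t(i^\star)\mathbf 1\{n_{t,i^\star}\le N_{t,i^\star}\},\tag{7}$$
$$D_t(\alpha)\le X_t+D_t(\alpha)\mathbf 1\{(t,j)\text{ steady}\}.\tag{8}$$

*The rule of TAILOR.* Given $H_t$, the variables $i^\star,\alpha^{t,1},\dots,\alpha^{t,B}$ are independent with a common law $p$. Hence $\mathbb E\bar\mu_{t,i^\star}=\mathbb E\bar\mu_{t,\alpha}$, and (2) yields
$$\mathbb E[\mu_{t,i^\star}-\mu_{t,\alpha}]\le\mathbb E[D_t(i^\star)+D_t(\alpha)].$$
The last term of (7) can be transferred to the pulled arm:
$$\begin{aligned}
\mathbb E\big[w_t(i^\star)\mathbf 1\{n_{t,i^\star}\le N_{t,i^\star}\}\mid H_t\big]
&=\sum_ip_iw_t(i)\,\mathbb P\big(\mathrm{Bin}(B,p_i)\le N_{t,i}\big)\\
&\le\sum_ip_iw_t(i)\,\mathbb P\big(\mathrm{Bin}(B-1,p_i)\le N_{t,i}\big)\\
&=\mathbb E\big[w_t(\alpha)\mathbf 1\{(t,j)\text{ steady}\}\mid H_t\big].
\end{aligned}\tag{9}$$
Now sum (7) and (8) over the slots, and apply (4) and Lemma A.2.

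*The rule of UCB-W.* Let $u_i=u(N_{t,i}+q_i)$ be the bonus of arm $i$ at this slot. If $i^\star$ does not jump, then $k(N_{t,i^\star}+q_{i^\star})\le k(N_{t,i^\star})+1$, and so $u_{i^\star}\ge w_t(i^\star)$. Whether or not it jumps, (2) and (7) therefore give
$$\mu_{t,i^\star}\le\bar\mu_{t,i^\star}+u_{i^\star}+X_t+\Gamma_{i^\star}.$$
Since $\alpha$ maximizes the index,
$$\mu_{t,i^\star}-\mu_{t,\alpha}\le u_\alpha+D_t(\alpha)+X_t+\Gamma_{i^\star}.$$
Each arm is pulled with bonus $w_k$ at most $2^{k+2}$ times, so (5) bounds the sum of the terms $u_\alpha$. The other terms are handled by (8), Lemma A.2 and (4). ∎

### A.5 Completing the Proofs

*Theorem 5.2.* Lemmas A.4 and A.3(a), with $t_0=0$, give $C(B\tau+\sqrt{Mn\Lambda})$ for every joint prior. If $B<16M\ell$, then $B\le4\sqrt{MB\ell}$, so this is at most $C\Psi$.

Now let $B\ge16M\ell$, and let the arms be i.i.d. under the prior. By symmetry, the pulls in round 1 are independent and uniform. They are also independent of $\Theta$ and the label array. That round costs at most $B$. Lemmas A.4 and A.3(a, c), with $t_0=1$, bound the remaining regret by $C(\tau\sqrt{MB\ell}+\sqrt{Mn\Lambda})$. ∎

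*Theorem 5.3.* The warm start costs at most $Bt_0\le MN_0+B$. If any rounds remain, Lemmas A.4 and A.3(a, b) bound their regret by
$$C\Big(B\tau\sqrt{\ell/(N_0+1)}+\sqrt{Mn\Lambda}\Big).$$
By the choice of $N_0$, both $MN_0$ and $B\tau\sqrt{\ell/(N_0+1)}$ are at most $(M\ell)^{1/3}(B\tau)^{2/3}$. ∎

## Appendix B. Proof of Theorem 5.4

In this appendix, $c$ denotes a positive constant that depends only on $a$. It is enough to construct one environment for each term of $\Psi_\star$ and $\Psi$, and then use the environment of the largest term.

### B.1 The First Round and Bounded $M$

Let $\xi_1,\dots,\xi_M$ be independent fair bits. Let a label of arm $i$ consist of $K$ copies of one $\mathrm{Bernoulli}(1/2+\Delta\xi_i)$ bit, and let $v^t=\mathbf 1/K$.

With $\Delta=1/4$, the first round costs every algorithm $B\Delta(1/2-2^{-M})\ge B/16$. This gives the term $B$.

With $\Delta=1/(8\sqrt n)$, compare the instances $\xi=(1,0,0,\dots)$ and $\xi=(0,1,0,\dots)$. The Kullback–Leibler divergence between the two laws of the full history is at most $6n\Delta^2<1/8$. By Pinsker's inequality, the probabilities of a suboptimal pull under the two instances sum to at least $1/2$ in each slot. Hence $BR(\pi)\ge2^{-M}n\Delta/2$.

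For $M$ below any threshold depending on $a$, both rates are $O_a(B+\sqrt n)$, so the theorem follows. From now on, $M$ is sufficiently large in terms of $a$.

### B.2 The Construction

The construction has integer parameters $m$ and $s$ and a real parameter $\Delta>0$, subject to
$$m_0:=2^{24}\le m\le M^{a/4},\qquad \Delta\le\frac1{16},\qquad s\Delta^2\le\frac{\log m}{1600}.\tag{10}$$
Put $G=\lceil M/m\rceil$. Then $m/2\le M/G\le m$ and $G\ge10$.

**Prior.** Each arm independently receives a uniform *address* $(g_i,z_i)\in[G]\times[32m]$ and an independent bit $\xi_i$. We call $g_i$ its *group* and $z_i$ its *position*. The prior odds of $\xi_i=1$ are $m^{-1/2}$.

**Labels.** Let $d=\lfloor K/3\rfloor$. Since $K\ge M^a$ and $M$ is large, $d\ge\max\{K/4,\,32m,\,8\log G\}$. A Hamming ball of radius $d/4$ covers at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. We can therefore greedily choose $x_1,\dots,x_G\in\{0,1\}^d$ with pairwise distances at least $d/4$.

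A label of arm $i$ has three blocks of length $d$, followed by zeros.

1. The first block is $x_{g_i}$.
2. The second block contains $32m$ fixed disjoint segments of length $b=\lfloor d/(32m)\rfloor$. It equals $1$ on segment $z_i$ and $0$ elsewhere.
3. The third block consists of $d$ copies of one fresh $\mathrm{Bernoulli}(1/2+\Delta\xi_i)$ bit.

Different triples $(g_i,z_i,\xi_i)$ have different mean labels. So this defines a family $\mathbb P_\theta$ and an i.i.d. prior.

One pull reveals the address of an arm, and we then call the arm *known*. Under every algorithm the likelihood factorizes, so the posterior is a product over the arms.

**Weights.** For $g\in[G]$ and a *mask* $F\subseteq[32m]$, define
$$v(g,F)=\frac1K\Big(2x_g-\mathbf 1,\ -\frac{\Delta d}{b}\mathbf 1_F,\ \mathbf 1,\ 0\Big),$$
where $\mathbf 1_F$ indicates the segments listed in $F$. Since $d/b\le64m$, this weight is admissible if $F=\emptyset$ or
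$$\Delta\le1/(64m).\tag{11}$$
Up to a term that does not depend on $i$, the mean reward of arm $i$ is
$$\frac dK\Big(-\frac{\mathrm{dist}(x_g,x_{g_i})}d+\Delta\big(\xi_i-\mathbf 1\{z_i\in F\}\big)\Big).$$
Thus every arm in group $g$ beats every arm outside it by at least $\frac14(\frac14-2\Delta)\ge\frac1{32}$. Call arm $i$ a *winner* if $g_i=g$, $z_i\notin F$ and $\xi_i=1$. A winner beats every non-winner by at least $\Delta/4$.

### B.3 Hard Rounds

Call an arm *open* in round $t$ if its posterior odds of $\xi_i=1$ lie in $[m^{-3/4},m^{-1/4}]$. Unknown arms are open. Let $F_{t,g}$ be the set of positions of the known arms of group $g$ that are not open, and put
$$\lambda_{t,g}=\sum_i\mathbb P(g_i=g,\ z_i\notin F_{t,g},\ \xi_i=1\mid H_t).$$
Both $F_{t,g}$ and $\lambda_{t,g}$ are functions of $H_t$ that do not depend on the algorithm. Round $t$ is *hard* if nature plays $v(g,F_{t,g})$ for a group with $\lambda_{t,g}\ge2$.

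Let $\rho_t(i)=\mathbb E[\max_{i'}\mu_{t,i'}-\mu_{t,i}\mid H_t]\ge0$. The actions are independent of $\Theta$ given $H_t$, so
$$BR(\pi)=\mathbb E\,S,\qquad S:=\sum_{t,j}\rho_t(\alpha^{t,j}).$$

**Lemma B.1.** *In a hard round with group $g$, every arm has $\rho_t(i)\ge\Delta/8$. Every arm not known to be in group $g$ has $\rho_t(i)\ge1/64$.*

*Proof.* Condition on $H_t$. By independence, a winner exists with probability at least $1-e^{-2}>0.86$.

Only open arms can be winners, so a given arm is a winner with probability at most $m^{-1/4}<0.1$. With probability at least $1/2$, it therefore loses at least $\Delta/4$.

An arm not known to be in group $g$ belongs to that group with probability at most $1/G\le0.1$. With probability at least $1/2$, it therefore loses at least $1/32$. ∎

Let $L_{i,r}$ be the likelihood ratio of $\xi_i=1$ to $\xi_i=0$ computed from $Y_{i,1},\dots,Y_{i,r}$. Call arm $i$ *typical* if $|\log L_{i,r}|\le\frac14\log m$ for all $r\le s$. A typical arm with at most $s$ pulls is open.

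Given either value of $\xi_i$, the increments of $\log L_{i,r}$ are independent and take the values $\log(1\pm2\Delta)$. They lie in an interval of length at most $5\Delta$, and their mean is at most $6\Delta^2$ in absolute value. By (10), the drift over $s$ steps is at most $\frac18\log m$. Hence (1) gives
$$\mathbb P(i\text{ is not typical})\le2\exp\Big(-\frac{2(\log m)^2}{64\cdot25\,s\Delta^2}\Big)\le2m^{-2}.\tag{12}$$

Call an arm *sound* if it is typical, no other arm has its address, and its group has at most $4m$ arms. By (12), a union bound and Chebyshev's inequality, an arm fails to be sound with probability at most
$$2m^{-2}+\frac1{32}+\frac1{9m}\le\frac1{16}.$$
Let $\mathcal E$ be the event that at least $7M/8$ arms are sound. Markov's inequality gives $\mathbb P(\mathcal E)\ge1/2$.

**Lemma B.2.** *Let $\mathcal G\subseteq[G]$ be determined by $H_t$, with $|\mathcal G|\ge G/2$. Suppose at least $M/2$ sound arms satisfy $g_i\in\mathcal G$ and $N_{t,i}\le s$. Then $\max_{g\in\mathcal G}\lambda_{t,g}\ge2$.*

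*Proof.* We bound the contribution of each such arm to $\sum_{g\in\mathcal G}\lambda_{t,g}$.

If the arm is known, it is open and alone at its address. It is therefore unmasked and contributes at least $m^{-3/4}/2$.

If the arm is unknown, its posterior is the prior. At most $M$ of the $32mG\ge32M$ addresses $(g,z)$ have $z\in F_{t,g}$. The arm therefore contributes at least $(\frac12-\frac1{32})m^{-1/2}/2$.

Both contributions are at least $m^{-3/4}/8$. Hence
$$\max_{g\in\mathcal G}\lambda_{t,g}\ge\frac M{2G}\cdot\frac{m^{-3/4}}8\ge\frac{m^{1/4}}{32}\ge2.\qquad∎$$

### B.4 The Term $\sqrt{Mn\log M}$

Take
$$m=\lfloor M^{a/4}\rfloor,\qquad s=\lceil4n/M\rceil,\qquad \Delta=\sqrt{\frac{\log m}{1600s}}.$$
Since $s\ge M^a$, conditions (10) and (11) hold for large $M$. In every round, nature plays $v(g,F_{t,g})$ for a group $g$ maximizing $\lambda_{t,g}$.

At most $M/4$ arms ever receive more than $s$ pulls. On $\mathcal E$, Lemma B.2 with $\mathcal G=[G]$ therefore shows that every round is hard. By Lemma B.1, every algorithm has
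$$BR(\pi)\ge n\Delta/16\ge c\sqrt{Mn\log M}.$$

### B.5 The Term $(M\ell)^{1/3}(B\tau)^{2/3}$

Here and in B.6, take
$$m=\max\big\{m_0,\lfloor(M/\tau)^{a/4}\rfloor\big\}.$$
Then $\log m\ge c\ell$ and $M/m\ge\tau/m_0$.

Let $Q=B\tau/M$. If $T\ge M$, then $Q=B\ge1$. Otherwise $Q=n/M\ge M^a$. In both cases $Q\ge(M/\tau)^a\ge1$. Set
$$s=\lceil Q^{2/3}\ell^{1/3}\rceil,\qquad \Delta=\eta(\ell/Q)^{1/3}.$$
Then $s\Delta^2\le2\eta^2\ell$ and $m\Delta\le\eta m_0\,\ell^{1/3}(M/\tau)^{-a/12}$. The quantity $\ell^{1/3}(M/\tau)^{-a/12}$ is bounded in terms of $a$. So (10) and (11) hold for a small enough $\eta=\eta(a)>0$.

Let $T_1=\min\{T,\lfloor M/(32m)\rfloor\}$, which is at least $c\tau$. In each round $t\le T_1$, nature plays $v(g,F_{t,g})$, where $g$ maximizes $\lambda_{t,g}$ among the groups it has not yet played. Afterwards it plays $0$.

Work on the event $\mathcal E$. If the first $T_1$ rounds are all hard, then $S\ge T_1B\Delta/8$.

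Otherwise, consider the first round that is not hard. The groups played before it contain at most $4mT_1\le M/8$ sound arms. So the unplayed groups, of which there are at least $G/2$, contain at least $3M/4$ sound arms. By Lemma B.2, more than $M/4$ of these arms have already been pulled more than $s$ times. All those pulls took place in hard rounds for other groups. The second part of Lemma B.1 then gives $S\ge Ms/256$.

Combining the two cases, every algorithm has
$$BR(\pi)\ge\frac12\min\Big\{\frac{T_1B\Delta}8,\frac{Ms}{256}\Big\}\ge c\,(M\ell)^{1/3}(B\tau)^{2/3}.$$
Together with B.1 and B.4, this proves part (i).

### B.6 The Term $\tau\min\{B,\sqrt{MB\ell}\}$ for TAILOR

If $T=1$, this term is at most $B$, so assume $T\ge2$. Set
$$t_1=\Big\lceil\frac{16M\log m}B\Big\rceil,\qquad \nu=\frac{Bt_1}M,\qquad s=\lceil2\nu\rceil,\qquad \Delta=\sqrt{\frac{\log m}{1600s}}.$$
Either $t_1=1$ or $t_1\le32M(\log m)/B$. Since $n\ge M^{1+a}$ and $M$ is large, $t_1\le T/2$ in both cases. Also $16\log m\le\nu\le16\log m+B/M$. Hence (10) holds, and
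$$B\Delta\ge c\min\{B,\sqrt{MB\ell}\}.$$

Nature plays $0$ in the first $t_1$ rounds. It then lists, in increasing order, the groups that contain a known arm, and plays $v(g,\emptyset)$ for one round each. When the list ends it plays $0$. No masks are used, so (11) is not needed.

In the first $t_1$ rounds all arms tie. TAILOR therefore pulls uniformly, independently of $\Theta$ and the label array. Each count is binomial with mean $\nu$. By the Chernoff bound, it lies outside $[1,s]$ with probability at most $e^{-\nu}+e^{-\nu/3}\le2m^{-5}$.

Call a group *clean* if it has at least $m/4$ arms, all of them typical and with counts in $[1,s]$ after round $t_1$. The size of a group has mean in $[m/2,m]$ and variance at most $m$. Typicality and these counts are independent of the addresses. By Chebyshev's inequality and (12), a given group fails to be clean with probability at most
$$16/m+m(2m^{-2}+2m^{-5})\le1/4.$$

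Whenever nature plays a listed group, that group has a known arm. In every posterior sample, this arm beats all arms known to be in other groups, so TAILOR never pulls those arms. The arms of a clean group $g$ thus receive no further pulls before the round $t$ in which $g$ is played. In that round they are all open. Hence $F_{t,g}=\emptyset$ and $\lambda_{t,g}\ge(m/4)m^{-3/4}/2\ge2$, so the round is hard.

Let $T_2=\min\{G,T-t_1\}$, which is at least $c\tau$. Every clean group with index at most $T_2$ is played by round $T$. Lemma B.1 gives
$$BR(\mathrm{TAILOR})\ge\frac34\,T_2\cdot\frac{B\Delta}8\ge c\,\tau\min\{B,\sqrt{MB\ell}\}.$$
Together with B.1 and B.4, this proves part (ii). ∎

## Appendix C. Proof of Theorem 5.5

We first recall a martingale bound for Dirichlet distributions, in the manner of Elder (2016). Let $\theta$ be Dirichlet with parameter sum $A$, and let the entries of a vector $f$ lie in an interval of length $L$. Draw further labels from $\theta$ one at a time. The posterior means of $\langle f,\theta\rangle$ form a bounded martingale that converges to $\langle f,\theta\rangle$. Given the past, its $r$-th increment lies in an interval of length $L/(A+r)$. Hoeffding's lemma and the bound $\sum_{r\ge1}(A+r)^{-2}\le1/A$ show that $\langle f,\theta-\mathbb E\theta\rangle$ is sub-Gaussian with variance proxy $L^2/(4A)$.

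In the multi-class case, apply this with $L=2/K$ and $A=N_{t,i}+K$. In the multi-label case, apply it to each of the $K$ independent Beta coordinates, with $L=1/K$ and $A=N_{t,i}+2$. In both cases,
$$\zeta_{t,i}=\big(\mu_{t,i}-\mathbb E[\mu_{t,i}\mid H_t]\big)/\sigma$$
is conditionally sub-Gaussian with variance proxy $2^{-k}$, where $k=k(N_{t,i})$. Integrating its tail gives
$$\mathbb E[(\zeta_{t,i}-x)_+\mid H_t]\le\phi_k(x)\qquad(x\ge0).\tag{13}$$

Given $H_t$, a pulled arm is independent of $\Theta$ and has the same law as $i_t^\star$. The expected regret of a slot in round $t$ is therefore $\sigma\,\mathbb E\zeta_{t,i_t^\star}$. By the sub-Gaussian maximal inequality, round 1 costs at most $\sigma B\sqrt{2\log M}$.

For $t\ge2$ and $x\ge0$, use the widths with $\Lambda=\log M$ and write
$$\zeta_{t,i_t^\star}\le w_t(i_t^\star)\mathbf 1\{i_t^\star\text{ does not jump}\}+\sum_i(\zeta_{t,i}-w_t(i))_++x+\sum_i\mathbf 1\{i\text{ jumps}\}(\zeta_{t,i}-x)_+ .$$
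We take expectations and sum over all slots with $t\ge2$.

- The first term contributes at most $C\sqrt{Mn\log M}$, by (9) and Lemma A.2.
- The second term contributes at most $4nh^{-1/2}=4\sqrt{Mn}$, by (13) and (3).
- The last two terms contribute at most $B\Phi(x)$, with $t_0=1$. This follows from (13), because the jumps are independent of $\Theta$ given $H_t$ and each arm jumps at most once per level.

If $B<16M\ell$, apply Lemma A.3(b) with $N_0=0$. Otherwise apply Lemma A.3(c). In either case,
$$B\Phi_\star\le C\sqrt\ell\;\tau\min\{B,\sqrt{MB\ell}\}.$$
Since $\ell\le3\log M$, multiplying these contributions by $\sigma$ and adding the cost of round 1 completes the proof. ∎
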